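# The rate of decay of the misclassification probabilities in empirical likelihood discriminant analysis of non-Gaussian vector linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the misclassification probability of Akashi's frequency domain empirical likelihood classifier tends to zero. Let $n$ be the sample size and $\delta$ the separation of the two categories. Under Akashi's cumulant conditions, for a positive definite spectral density and a smooth nondegenerate score, the probability is at most $C\exp[-c\min\{n\delta^2,(n^2\delta)^{1/5}\}]$. The order of this exponent is optimal.

For nondegenerate short-memory linear processes whose i.i.d. innovations satisfy $E\exp(c|e|^{4/3})<\infty$ for every $c$, there is a transition at $\delta\asymp n^{-1/3}$. When $n^{-1/2}\ll\delta=O(n^{-1/3})$, we find the exact exponent on the scale $n\delta^2$. For larger $\delta$ the exponent has order $\sqrt{n\delta}$, so the classifier is not exponentially consistent. In this range we identify the constant for one-dimensional parameters, for scalar processes against fixed alternatives, and otherwise under an interior point condition. For scalar processes these constants do not depend on the innovation law, and the power $4/3$ is sharp for this robustness.

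## 1 Introduction

A standard way to classify a stationary time series is to compare approximate Gaussian likelihoods (Zhang and Taniguchi [21]; Kakizawa, Shumway and Taniguchi [11]). This requires the spectral density matrices of the categories. The empirical likelihood of Owen [18] requires only estimating equations. Frequency domain versions were developed by Monti [15], Nordman and Lahiri [16], Ogata and Taniguchi [17] and, for stable processes, Akashi, Liu and Taniguchi [2].

Akashi [1] turned this likelihood into a classification rule. His Theorem 1 states that the misclassification probabilities tend to zero for fixed categories. His Theorem 2 gives their limit when the categories are at distance $n^{-1/2}$, and his Theorem 3 shows that this limit is non-Gaussian robust for scalar processes. We know of no rate in the first theorem and of no result between the two scales.

Exponential error rates have been studied for Gaussian discriminant statistics (Hirukawa [10]) and for empirical likelihood tests with independent data (Kitamura [12]; Kitamura, Santos and Shaikh [13]; Canay and Otsu [5]). On the other hand, empirical likelihood is irregular when an unbounded estimating function is misspecified (Schennach [19]). The closest result to ours is due to Ghosh and Chaudhuri [9]. For i.i.d. data and one misspecified constraint, they showed that the log-likelihood ratio is, in probability, of order $n$ divided by the most extreme observation. Their observation that extremes cap the Lagrange multiplier is also our starting point. Moderate deviations of integrated periodograms and of the largest ordinate were treated separately by Djellout, Guillin and Wu [6] and by Liu and Shao [14].

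Here the two kinds of deviation act together. An ordinate of size $y$ can reduce the evidence against the false category to order $n\delta/y$. A moderate fluctuation of the remaining ordinates can then produce equal evidence against the true category. This suggests a logarithmic cost $y+n\delta/y$, whose minimum has order $\sqrt{n\delta}$. We have two aims:

(I) To strengthen consistency to a finite-sample bound of optimal order, uniform in the alternative.

(II) To determine the error exponents for light-tailed independent innovations, and the extent of their non-Gaussian robustness.

Sections 2 and 3 describe the process and the classifier. Section 4 states the main results, Section 5 treats robustness and sharpness, and Section 6 works out the AR(1) model. Section 7 contains the proofs.

We write $M'$ and $M^*$ for the transpose and conjugate transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line.

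## 2 Fundamental Setting

We observe $X(1),\dots,X(n)$ from the $s$-dimensional process
$$X(u)=\sum_{k\ge0}G_k\,e(u-k),\qquad u\in\mathbb Z. \tag{1}$$
The $e(u)$ are uncorrelated, with mean zero and identity covariance; a general covariance can be absorbed into the $G_k$. The spectral density matrix is $g=(2\pi)^{-1}GG^*$, where $G(\omega)=\sum_kG_k\exp(ik\omega)$. Put
$$\lambda_t=\frac{2\pi t}{n},\qquad d_t=n^{-1/2}\sum_{u=1}^nX(u)\exp(iu\lambda_t),\qquad t=0,\dots,n-1,$$
$$C_k=\max_{\alpha_1,\dots,\alpha_k}\sum_{u_2,\dots,u_k}\big|\operatorname{cum}\{X_{\alpha_1}(0),X_{\alpha_2}(u_2),\dots,X_{\alpha_k}(u_k)\}\big|.$$

**Assumption 1.**

(i) The process is strictly stationary, $\sum_u|u|\,\|EX(0)X(u)'\|<\infty$, and $C_k\le C^kk!$ for all $k\ge2$.

(ii) $g(\omega)$ is positive definite for every $\omega$.

Part (i) follows from Assumptions 1 and 2 of [1] and does not require independence. For exact exponents we use the following condition, which implies Assumption 1.

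**Assumption 2.** The $e(u)$ are independent copies of a vector $e$ with $E\exp(c|e|^{4/3})<\infty$ for every $c>0$. Moreover, $\sum_kk\|G_k\|<\infty$ and $\det G(\omega)\ne0$ for every $\omega$.

## 3 Empirical likelihood approach for discriminant analysis

Let $f(\omega;\theta)$ be a score function, with $\theta$ in a compact set $\Theta\subset\mathbb R^p$. The family need not contain $g$. Set $A_\alpha=(2\pi)^{-1}\partial f^{-1}/\partial\theta_\alpha$, and write $\mu'A=\sum_\alpha\mu_\alpha A_\alpha$ for $\mu\in\mathbb R^p$.

**Assumption 3.**

(i) $f$ is positive definite Hermitian, $2\pi$-periodic in $\omega$, and $f(-\omega;\theta)=\overline{f(\omega;\theta)}$. For $\theta$ in a neighbourhood of $\Theta$, $f$ and $\partial f/\partial\theta$ are jointly continuous and $\int_{-\pi}^\pi\log\det f\,d\omega$ is constant.

(ii) The Fourier coefficients of $A_\alpha$ satisfy $\sup_{\theta\in\Theta}\sum_k|k|\,\|\hat A_\alpha(k;\theta)\|<\infty$.

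(iii) For each $\theta\in\Theta$, the functions $A_1(\cdot;\theta),\dots,A_p(\cdot;\theta)$ are linearly independent.

The normalization in (i) is the one used in [1] to obtain the estimating equation. Part (iii) amounts to invertibility of the matrix $W$ below. Part (ii) and Assumption 1(ii) are regularity conditions that we add.

The estimating function is $m_t(\theta)=(d_t^*A_\alpha(\lambda_t;\theta)d_t)_{\alpha\le p}$. It satisfies $m_{n-t}=m_t$. The empirical likelihood ratio is
$$R(\theta)=\max\Big\{\prod_tnw_t:\ w_t\ge0,\ \sum_tw_t=1,\ \sum_tw_tm_t(\theta)=0\Big\}, \tag{2}$$
with $\max\emptyset=0$. The process belongs to the category $\Pi_k$ if $V(\theta_k)=0$, where
$$[V(\theta)]_\alpha=\int_{-\pi}^{\pi}\operatorname{tr}[A_\alpha(\omega;\theta)g(\omega)]\,d\omega. \tag{3}$$
Akashi's rule selects $\Pi_1$ when $\mathrm{ELR}(\theta_1:\theta_2)=(2/n)\log\{R(\theta_1)/R(\theta_2)\}$ is positive.

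We fix a process in $\Pi_1$ and put
$$\Pr(2|1)=\Pr\{R(\theta_1)\le R(\theta_2)\},\qquad \delta=|V(\theta_2)|.$$
Thus $\delta>0$ means exactly that the process does not also belong to $\Pi_2$. If $V$ has a nonsingular derivative at $\theta_1$, then $\delta\asymp|\theta_2-\theta_1|$ near $\theta_1$. Our lower bounds hold for the strict inequality $R(\theta_1)<R(\theta_2)$. Hence ties play no role, and the results apply to $\Pr(1|2)$ after exchanging the indices.

## 4 Main results

**Theorem 1.** *Under Assumptions 1 and 3, there are $c,C>0$ such that, for all $n$ and all $\theta_2\in\Theta$,*
$$\Pr(2|1)\le C\exp\big[-c\min\{n\delta^2,(n^2\delta)^{1/5}\}\big]. \tag{4}$$

In particular, the rule is consistent whenever $n\delta^2\to\infty$, and for fixed categories its error is $O(\exp(-cn^{2/5}))$. Theorems 2 and 5 show that neither term in the minimum can be improved in order.

**Remark 1.** Consistency is deduced in [1] from Lemma 3 there, which asserts that $\mathrm{ELR}(\theta_1:\theta_2)$ has a positive limit under $\Pi_1$. That lemma applies the quadratic expansion of $\log R$ at a fixed false parameter, where it is not valid. In fact, under Assumptions 2 and 3, $\mathrm{ELR}(\theta_1:\theta_2)\to0$ in probability; see the end of Section 7. Our proof does not use this expansion.

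To state the exact exponents, put $B_\alpha=G^*A_\alpha G$ and
$$q(\omega,y;\theta)=\big(y^*B_\alpha(\omega;\theta)y\big)_{\alpha\le p},\qquad y\in\mathbb C^s,$$
$$[W(\theta)]_{\alpha\beta}=\frac1{2\pi}\int_{-\pi}^\pi\big(\operatorname{tr}[B_\alpha B_\beta]+\operatorname{tr}B_\alpha\operatorname{tr}B_\beta\big)d\omega,\qquad W=W(\theta_1).$$
Write $B_\alpha(\omega;\theta_1)=\sum_k\Gamma_\alpha(k)\exp(ik\omega)$; the matrices $\Gamma_\alpha(k)$ are real. Define
$$[\Sigma]_{\alpha\beta}=\operatorname{Cov}\{e'\Gamma_\alpha(0)e,\ e'\Gamma_\beta(0)e\}+2\sum_{k\ne0}\operatorname{tr}[\Gamma_\alpha(k)\Gamma_\beta(k)'].$$
The matrices $W$ and $\Sigma$ are those of [1, Theorem 2]. Let $\Lambda$ be the $p\times s$ matrix with rows $E[(e'\Gamma_\alpha(0)e)e']$, and put $\Sigma_0=\Sigma-\Lambda\Lambda'$.

**Assumption 4.**

(i) $\Sigma_0$ is positive definite.

(ii) $n\to\infty$ through integers of one parity, and $\theta_2$ is either fixed or tends to $\theta_1$. Moreover,
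$$n\delta^2\to\infty,\qquad V(\theta_2)/\delta\to v,\qquad n\delta^3\to\tau\in[0,\infty].$$

Part (i) holds if $s=1$, or if the law of $e$ is not concentrated on a quadric. Denote the limit of $\theta_2$ by $\tilde\theta$.

Large ordinates will be described by a *configuration*. This is a sequence $x=(\omega_j,x_j)_{j\ge0}$ in $[0,\pi]\times\mathbb C^s$ with $\sum|x_j|^2<\infty$, such that $\omega_0=0$, $\omega_1=\pi$, the vectors $x_0,x_1$ are real, and $x_1=0$ if $n$ is odd. It is *finite* if only finitely many $x_j$ are nonzero. Put $q_j=q(\omega_j,x_j;\theta_1)$ and $\tilde q_j=q(\omega_j,x_j;\tilde\theta)$. For $z\in\mathbb R^p$, define
$$J(z,x)=\tfrac12(z-\Lambda x_0)'\Sigma_0^{-1}(z-\Lambda x_0)+\tfrac12|x_0|^2+\tfrac12|x_1|^2+\sum_{j\ge2}|x_j|^2, \tag{5}$$
$$H_\tau(z;x)=\max\{\mu'z-\tfrac12\mu'W\mu:\ \mu'q_j\ge-1/\tau\text{ for all }j\},$$
$$N(x)=\inf\Big\{\sum w_j:\ w_j\ge0,\ \sum w_j\tilde q_j=-v\Big\}.$$
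Here $1/0=\infty$, $1/\infty=0$, and the sums defining $N$ are finite. The exponents are
$$\mathcal E_\tau=\inf\{J(z,x):H_\tau(z;x)\ge H_\tau(z+v;x)\}\qquad(\tau<\infty), \tag{6}$$
$$\mathcal E_\infty=\inf\{J(z,x):H_\infty(z;x)\ge N(x)\}. \tag{7}$$

**Theorem 2.** *Suppose that Assumptions 2–4 hold with $\tau<\infty$. Then*
$$\lim\frac{\log\Pr(2|1)}{n\delta^2}=-\mathcal E_\tau>-\infty.$$
*There is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$,*
$$\mathcal E_\tau=\mathcal E_0=\frac{(v'W^{-1}v)^2}{8\,v'W^{-1}\Sigma W^{-1}v}. \tag{8}$$

In our notation, the normal approximation of [1, Theorem 2] reads $\Phi(-\sqrt{2\mathcal E_0n\delta^2})$, where $\Phi$ is the standard normal distribution function. It is therefore logarithmically correct up to a positive multiple of $\delta=n^{-1/3}$. At larger orders of $\delta$, even its order is wrong.

**Theorem 3.** *Suppose that Assumptions 2–4 hold with $\tau=\infty$.*

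(i) *We have*
$$-\infty<\liminf\frac{\log\Pr(2|1)}{\sqrt{n\delta}}\le\limsup\frac{\log\Pr(2|1)}{\sqrt{n\delta}}\le-\mathcal E_\infty<0.$$

(ii) *The limit exists and equals $-\mathcal E_\infty$ under the following condition, which always holds if $p=1$.*

(R) *The infimum (7) is unchanged when restricted to pairs $(z,x)$ for which $-v$ is interior to the convex cone generated by*
$$\{q(\omega,y;\tilde\theta):\ \mu'q(\omega,y;\theta_1)\ge0\},$$
*where $\mu$ is the maximizer in $H_\infty(z;x)$.*

For fixed categories the error is thus $\exp\{-\Theta(\sqrt n)\}$, even for Gaussian data. The next section dispenses with (R) for scalar processes and fixed categories. In the remaining cases where (R) fails, we determine the order but not the constant.

## 5 Non-Gaussian robustness

For $s=1$, write $B=(B_1,\dots,B_p)'=g\,\partial f^{-1}/\partial\theta$. Put $\kappa(0)=1/2$, put $\kappa(\pi)=1/2$ if $n$ is even, and put $\kappa(\omega)=1$ otherwise.

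**Theorem 4.** *Let $s=1$ and suppose that Assumptions 2–4 hold.*

(i) *For every $\tau\in[0,\infty]$, $\mathcal E_\tau$ depends on the process only through $g$.*

(ii) *For fixed $\theta_2$ and any $p$,*
$$\lim\frac{\log\Pr(2|1)}{\sqrt n}=-2\inf\Big\{\sum_{j=1}^p\sqrt{\kappa(\omega_j)\beta_j}:\ \sum_{j=1}^p\beta_jB(\omega_j;\theta_2)=-V(\theta_2)\Big\}, \tag{9}$$
*where the infimum is over $\beta_j\ge0$ and $\omega_j\in[0,\pi]$.*

The robustness found in [1] for contiguous categories therefore extends to fixed ones. It does, however, depend on the tails.

**Theorem 5.** *Let $X(u)=e(u)$ be scalar and i.i.d., with mean zero, variance one and all moments finite. Suppose that, for some $c_*>0$ and $1\le\alpha\le4/3$,*
$$\Pr(x\le e\le2x)\ge\exp(-c_*x^\alpha)\quad\text{for all large }x.$$
*Take $f(\omega;\theta)=|1-\theta\exp(i\omega)|^{-2}$, $\theta_1=0$ and $\theta_2\in(0,1/2]$, so that $\delta=\theta_2/\pi$. If $n\theta_2^3\to\infty$, then for all large $n$,*
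$$\Pr(2|1)\ge\exp\big\{-11\,c_*^{4/(4+\alpha)}(n^2\theta_2)^{\alpha/(4+\alpha)}\big\}.$$

**Remark 2.** The centred exponential innovations in the examples of [1] satisfy Assumption 1 and the hypothesis above with $\alpha=1$. For them, in the setting of Theorem 5, $-\log\Pr(2|1)\asymp(n^2\delta)^{1/5}$. This matches (4).

For fixed $\theta_2$ and any $\alpha<4/3$, the exponent is $o(\sqrt n)$. For $\alpha=4/3$ and small $c_*$, it is strictly smaller than the value in (9). Laws with unit variance and arbitrarily small $c_*$ are obtained by mixing in a symmetric Weibull law with small weight. Hence "for every $c$" in Assumption 2 cannot be replaced by "for some $c$".

## 6 Example: AR(1) model

Let $X(u)=bX(u-1)+e(u)$ with $|b|<1$ and innovations as in Assumption 2. Use the score of Theorem 5 with $\Theta\subset(-1,1)$ and $\theta_1=b$. Then
$$B(\omega;\theta)=\frac{\theta-\cos\omega}{\pi(1+b^2-2b\cos\omega)},\qquad V(\theta)=\frac{\theta-b}{\pi(1-b^2)},\qquad W=\frac1{\pi^2(1-b^2)}.$$
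The function $B$ increases on $[0,\pi]$. Put $D=\max_\omega\{-vB(\omega;\tilde\theta)/\kappa(\omega)\}$.

### 6.1 Fixed categories

The right side of (9) is $-2\sqrt{\delta/D}$. Hence
$$-\frac{\log\Pr(2|1)}{\sqrt n}\longrightarrow
\begin{cases}
\sqrt{\dfrac{2(\theta_2-b)(1-b)}{(1+b)(1-\theta_2)}},&\theta_2>b,\\[3mm]
\sqrt{\dfrac{4\kappa(\pi)(b-\theta_2)(1+b)}{(1-b)(1+\theta_2)}},&\theta_2<b.
\end{cases}$$
When $\theta_2<b$, the exponent for odd $n$ is $\sqrt2$ times that for even $n$. The reason is that $\pi$ is a Fourier frequency only for even $n$.

### 6.2 The transition

Let $\theta_2=b+\Delta$ with $\Delta\downarrow0$ and $0<\tau<\infty$. Then $v=1$ and $D=2/\{\pi(1-b)\}$.

A feasible pair in (6) can cost less than $\mathcal E_0=1/(8W)$ only if $-1/2<z<0$. For such $z$, the best configuration of cost $c$ is a single point with $q_j=-Dc$. Put $r^2=2W/(\tau Dc)$. The constraint in (6) becomes $r<1$ and $-z\ge r-r^2/2$. Consequently,
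$$W\mathcal E_\tau=\min\Big\{\frac18,\ \inf_{0<r<1}\Big[\frac{r^2(2-r)^2}{8}+\frac{2W^2}{\tau Dr^2}\Big]\Big\}.$$
The normal approximation is therefore logarithmically correct if and only if
$$\lim\frac{n\Delta^3}{(1-b)^2(1+b)}\le\frac{8}{\max_{0<r<1}r^2\{1-r^2(2-r)^2\}}\approx72.5.$$

## 7 Proofs

Put $P_n(\theta)=n^{-1}\sum_tm_t(\theta)$ and $\ell(\theta)=-\log R(\theta)$. Let $\psi(x)=x-\log(1+x)$ for $x>-1$, and $\psi(x)=\infty$ otherwise. Lagrange duality for (2) gives, also when $R(\theta)=0$,
$$\ell(\theta)=\sup_{\mu\in\mathbb R^p}\Big\{n\mu'P_n(\theta)-\sum_t\psi(\mu'm_t(\theta))\Big\}. \tag{10}$$

### 7.1 The finite-sample bound

Assumptions 1 and 3 are in force in this subsection.

The $k$-th cumulant of $S=\sum_uc_u'X(u)$ is at most $s^kC_k\sum_u|c_u|^k$ in modulus. So, for real or purely imaginary $c_u$ with $\max|c_u|$ small enough,
$$E\exp S=\exp\Big\{\tfrac12ES^2+O\Big(\max_u|c_u|\sum_u|c_u|^2\Big)\Big\}. \tag{11}$$

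We also use a counting bound. Suppose that, among $n_0$ events, any $k$ occur together with probability at most $\eta^k$. Markov's inequality for the number of $k$-subsets that occur gives
$$\Pr(\text{at least }K\text{ occur})\le(3n_0\eta/K)^k\qquad(K\ge k). \tag{12}$$

**Lemma 1.** *Uniformly in $\theta\in\Theta$ and $x>0$,*
$$\Pr\{|P_n(\theta)-V(\theta)|\ge x\}\le C\exp[-c\min\{nx^2,\sqrt{nx}\}].$$
*The same bound holds for $n^{-1}\sum_t|d_t|^2-\int\operatorname{tr}g$.*

*Proof.* Each component of $nP_n(\theta)$, and also $\sum|d_t|^2$, is a quadratic form in the observations. Its matrix $T$ is block circulant with bounded absolute row and column sums. Its mean differs by $O(1)$ from $n$ times the stated limit, because $Ed_td_t^*=2\pi g(\lambda_t)+O(1/n)$ and $A_\alpha,g$ are Lipschitz in $\omega$.

Its $k$-th cumulant is a sum over the indecomposable partitions of a $k\times2$ table [4, Theorem 2.3.2]. Regard the blocks of a partition as vertices and the rows as edges, and choose a spanning tree. Bound the entries of $T$ on the other edges by a constant, and sum out the blocks starting from the leaves. The partition contributes at most $nC^k\prod_{\mathcal B}C_{|\mathcal B|}$, the product being over its blocks.

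The sum of $\prod_{\mathcal B}|\mathcal B|!$ over all partitions of $2k$ points is at most $4^k(2k)!$. Hence the cumulant is at most $nC^k(k!)^2$. The Bentkus–Rudzkis inequality ([3]; see [7, Theorem 2.5]) states that a centred variable $Y$ with these cumulant bounds for $k\ge2$ satisfies $\Pr(|Y|\ge y)\le C\exp[-c\min\{y^2/n,\sqrt y\}]$. ∎

**Lemma 2.** *There is $\gamma>0$ with the following property. For every $L$ there is $M$ such that, for large $n$ and $\log^2n\le y\le L\sqrt n$, with probability at least $1-\exp(-y)$,*
$$\max_t|d_t|^2\le My,\qquad \#\{t:|d_t|^2\ge x\}\le M\{n\exp(-\gamma x)+y/x\}\quad(x=1,2,4,\dots). \tag{13}$$

*Proof.* By symmetry, consider only $t\le n/2$. Take $k$ distinct such indices, with $k\sqrt x\le\sqrt n$. If $|d_t|^2\ge x$, one of the $4s$ signed real coordinates of $d_t$ is at least $\sqrt{x/(2s)}$.

Choose one signed coordinate for each index. Their sum is $\sum c_u'X(u)$ with $\sum|c_u|^2\le k$ and $|c_u|\le k/\sqrt n$. Chernoff's bound with a small multiple of $\sqrt x$ as parameter, together with (11), gives
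$$\Pr\{|d_t|^2\ge x\text{ for all }k\text{ indices}\}\le\{4s\exp(-3\gamma x)\}^k$$
for some $\gamma>0$. In particular, $\Pr(\max|d_t|^2\ge y/\gamma)\le4sn\exp(-3y)$.

Let $x_*$ be a large constant depending on $L$. For $x_*\le x\le y/\gamma$, take $k=\lceil2y/(\gamma x)\rceil$ and $K=n\exp(-\gamma x)+k$. Then $k\sqrt x\le\sqrt n$, and the bound (12) is at most $\exp(-\gamma kx)\le\exp(-2y)$. Sum over the $O(\log n)$ dyadic values of $x$. The values $x<x_*$ are covered by enlarging $M$. ∎

**Lemma 3.** *There is $c_1>0$ such that, with probability at least $1-C\exp(-c\sqrt n)$,*
$$n^{-1}\sum_t|\mu'm_t(\theta_1)|\ge c_1|\mu|\quad\text{for all }\mu.$$

*Proof.* By Lemma 1 we may restrict to the event $\sum|d_t|^2\le Cn$. On it the left side is uniformly Lipschitz in $\mu$. By compactness it suffices to treat one unit vector $\mu$, with constants depending on $\mu$.

Choose an interval in $(0,\pi)$ on which $\|\mu'A(\omega;\theta_1)\|\ge c$. Let $\mathcal I$ be the set of $t$ with $\lambda_t$ in this interval, so that $|\mathcal I|\ge cn$. Put
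$$S_t=\{y\in\mathbb C^s:|y|\le K,\ |y^*\mu'A(\lambda_t;\theta_1)y|\le\varepsilon\},$$
where $K$ is large and independent of $\varepsilon$. If $\sum|\mu'm_t|\le\varepsilon|\mathcal I|/4$, then $d_t\in S_t$ for at least half of the $t\in\mathcal I$.

We use smoothing in the manner of Esseen [8]. Take $k=\lfloor c_2\varepsilon\sqrt n\rfloor$ indices in $\mathcal I$. To each real coordinate of the corresponding $d_t$, add $\varepsilon$ times an independent variable with characteristic function $(1-|h|)_+$. The resulting vector has characteristic function supported in $[-1/\varepsilon,1/\varepsilon]^{2sk}$.

For $h$ in this cube, the associated linear form in $X$ has $\sum|c_u|^2=|h|^2/2$ and $\max|c_u|\le Cc_2$. Its variance is at least $c|h|^2$, since $g$ is positive definite. For small $c_2$, (11) bounds the characteristic function by $\exp(-c|h|^2)$. The smoothed vector therefore has density at most $C^k$, with $C$ independent of $\varepsilon$.

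With probability at least $c^k$, each of the $k$ added vectors has norm at most $\varepsilon$. The volume of the $\varepsilon$-neighbourhood of $S_t$ tends to zero with $\varepsilon$, uniformly in $t\in\mathcal I$ and $n$. Hence all $k$ events $\{d_t\in S_t\}$ occur with probability at most $\eta(\varepsilon)^k$, where $\eta(\varepsilon)\to0$. Fix $\varepsilon$ with $6\eta(\varepsilon)<1$ and apply (12). ∎

**Proof of Theorem 1.** We may assume that $n$ is large and $n\delta^2\ge1$. Put $y=(n^2\delta)^{1/5}$ and $x^2=\min(\delta^2,\delta/y)$.

Suppose that (13) holds and $|P_n(\theta_2)-V(\theta_2)|\le\delta/2$. Dyadic summation gives $\sum|d_t|^4\le C(n+y^2)\le Cn$. In (10), take $\mu=\eta\min(\delta,1/y)V(\theta_2)/\delta$ with $\eta$ a small constant. Then $|\mu'm_t(\theta_2)|\le1/2$ for all $t$, so
$$\ell(\theta_2)\ge n|\mu|\delta/2-Cn|\mu|^2\ge cnx^2.$$

Next, $\psi(r)\ge\psi(|r|)$, and $\psi$ is convex and increasing on $[0,\infty)$. On the event of Lemma 3, Jensen's inequality gives
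$$\ell(\theta_1)\le n\sup_{r\ge0}\{r|P_n(\theta_1)|-\psi(c_1r)\}\le n|P_n(\theta_1)|^2/c_1^2$$
whenever $|P_n(\theta_1)|\le c_1/2$.

Thus, on these events, an error forces $|P_n(\theta_1)|\ge cx$. Lemmas 1–3 yield
$$\Pr(2|1)\le C\exp[-c\min\{y,\ nx^2,\ \sqrt{nx}\}].$$
If $n\delta^3\le1$, then $x=\delta$ and the minimum is $n\delta^2$. Otherwise $\sqrt{nx}=y\le nx^2$. ∎

### 7.2 Large ordinates and moderate deviations

Assume now Assumptions 2–4. Put $a=n\delta^2$ if $\tau<\infty$ and $a=\sqrt{n\delta}$ if $\tau=\infty$. Let $\rho=\sqrt{a/n}$. Then
$$a\to\infty,\qquad a=O(\sqrt n),\qquad \rho a\to\tau.$$
Also $\rho=\delta$ if $\tau<\infty$, and $\rho^2a=\delta$ if $\tau=\infty$. Events are *negligible* if $a^{-1}$ times their log-probability tends to $-\infty$.

Define
$$\xi_t=n^{-1/2}\sum_{u=1}^ne(u)\exp(iu\lambda_t),\qquad Q(\theta)=\sum_tq(\lambda_t,\xi_t;\theta).$$
Let $Z_n=n^{-1/2}\{Q(\theta_1)-EQ(\theta_1)\}$, and define $\tilde Z_n$ in the same way with $\theta_2$. The components of $Q(\theta)$ are circulant quadratic forms in $e(1),\dots,e(n)$, whose coefficients are the periodized Fourier coefficients of $B_\alpha$. Direct calculation gives
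$$EQ(\theta)=nV(\theta)+O(1),\qquad \operatorname{Var}Z_n\to\Sigma,\qquad \operatorname{Cov}(Z_n,\xi_0)=\Lambda+O(1/n).$$
Moreover, $Z_n$ and $\tilde Z_n$ are uncorrelated with $\xi_t$ for $t\ne0$.

Let $X^\circ$ be obtained from (1) by extending $e(1),\dots,e(n)$ periodically. Its Fourier transform is $G(\lambda_t)\xi_t$. The sum $D_n=\sum_{u=1}^n|X(u)-X^\circ(u)|$ is bounded by a weighted sum of the $|e(u)|$ with total weight at most $2\sum k\|G_k\|$. By Jensen's inequality, $E\exp(cD_n^{4/3})$ is bounded for each $c$.

Since $(na)^{1/3}\ge ca$, we can choose $b_n\ge n^{1/5}$ with $b_n=o((na)^{1/4})$ such that
$$\mathcal A_n=\Big\{D_n\le b_n,\ \max_{1\le u\le n}|e(u)|\le b_n\Big\}$$
has negligible complement. On $\mathcal A_n$ we have $nP_n(\theta)-Q(\theta)=O(b_n^2)$. Hence, uniformly on $\mathcal A_n$,
$$\max_t|d_t-G(\lambda_t)\xi_t|=o(1),\quad \frac{P_n(\theta_1)}\rho=\frac{Z_n}{\sqrt a}+o(1),\quad \frac{P_n(\theta_2)-V(\theta_2)}\rho=\frac{\tilde Z_n}{\sqrt a}+o(1). \tag{14}$$
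The truncated vector $\bar e=e\,1\{|e|\le b_n\}$ satisfies
$$\rho|\bar e|^2\le C|e|^{4/3}, \tag{15}$$
and its moments differ from those of $e$ by $O(n^{-k})$ for every $k$.

Call a sequence of outcomes, indexed by $n$ or by a subsequence, *regular* if the following hold:

- The outcomes lie in $\mathcal A_n$.
- They satisfy (13) with a fixed $M$ and $y=O(a+\log^2n)$.
- The empirical measure of $(\lambda_t,\xi_t)$ converges weakly to the product of the uniform law and the standard complex normal law.

**Lemma 4.** *For each $L$ there are events $\mathcal T_n$, with $\Pr(\mathcal T_n^c)\le\exp(-La)$ for large $n$, such that every sequence of outcomes in $\mathcal T_n$ is regular.*

*Proof.* Lemma 2 gives the second property. For the third, let $\varphi$ be smooth with compact support and put $F=n^{-1}\sum\varphi(\lambda_t,\xi_t)$. By the central limit theorem, $EF$ has the required limit. By diagonalization over a countable dense family of $\varphi$, it suffices to show that $\{|F-EF|>\varepsilon\}$ is negligible.

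Adding and subtracting a large multiple of $(1+|y|^2)^{1/2}$ writes $\varphi(\omega,y)$ as a difference of functions that are convex and Lipschitz in $y$. By Parseval's identity, $F$ is then a difference of convex $Cn^{-1/2}$-Lipschitz functions of the innovations.

Let $F_K$ be $F$ evaluated at the vectors $e(u)1\{|e(u)|\le K\}$. By Talagrand's inequality [20], a convex 1-Lipschitz function of independent vectors bounded by $K$ deviates from its mean by $x$ with probability at most $C\exp(-cx^2/K^2)$. So $\{|F_K-EF_K|>\varepsilon\}$ is negligible.

Also $\sup_n|EF-EF_K|\to0$ as $K\to\infty$, and on $\mathcal A_n$,
$$|F-F_K|^2\le Cn^{-1}\sum_u|\bar e(u)|^2\,1\{|e(u)|>K\}.$$
The mean of this average is small for large $K$. By (15) and Chernoff's bound with parameter $\rho$, the average exceeds its mean by $\eta$ with probability at most $\exp(-\eta n\rho+Ca)$. This is negligible. ∎

Consider variables of the form
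$$Y=\rho\Big\{\sum_{u_1,u_2}e(u_1)'T(u_1-u_2)e(u_2)-n\operatorname{tr}T(0)+\sum_uc_u'e(u)\Big\}, \tag{16}$$
where the coefficients are real, $T$ is $n$-periodic, and $\sum_{|k|\le n/2}(1+|k|)\|T(k)\|+\max|c_u|\le C$.

Split $\{1,\dots,n\}$ into consecutive blocks of length $l=\lfloor\log n\rfloor$, the last possibly shorter. Write $Y=\sum_rY_r+Y^\circ$, where $Y_r$ is the centred sum of the terms inside block $r$. The remainder $Y^\circ$ is uncorrelated with every square integrable function of a single block. It has $O(|k|n/l)$ terms at cyclic lag $k$, so $\operatorname{Var}Y^\circ=O(a/l)$.

**Lemma 5.** *Uniformly over (16), $E[\exp(Y);\mathcal A_n]\le\exp\{\frac12\operatorname{Var}Y+o(a)\}$.*

*Proof.* We use an approximation by Hölder's inequality, as in [6]. Bars denote evaluation at the $\bar e(u)$. Fix $\vartheta>0$.

We have $|\bar Y_r|\le C\rho\sum(1+|\bar e(u)|^2)$, the sum being over block $r$. By (15), $E\exp(2\vartheta|\bar Y_r|)\le(1+O(\rho))^l=O(1)$. Taylor's formula gives
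$$\log E\exp(\vartheta\bar Y_r)=\tfrac12\vartheta^2\operatorname{Var}Y_r+O(\rho^3l^3).$$
The errors sum to $o(a)$.

The terms of $\bar Y^\circ$ at lag $k$ can be divided into three sums of independent variables. Apply Hölder's inequality to all these sums, with weights proportional to $\|T(k)\|$. By (15),
$$\log E\exp(\vartheta\bar Y^\circ)\le C_\vartheta\,\rho^2\sum_k\|T(k)\|\,|k|\,n/l=o(a).$$
Finally, apply Hölder's inequality to $\sum\bar Y_r$ and $\bar Y^\circ$, and let the first exponent decrease to 1. ∎

In the next lemma, sets converge in the Hausdorff metric.

**Lemma 6.** *For every $L>0$ there are events $\Omega_n$, with $\Pr(\Omega_n^c)\le\exp\{-(L-o(1))a\}$, having the following property. Every sequence of outcomes in $\Omega_n$ has a regular subsequence along which, for some $(z,x)$ with $J(z,x)\le L$:*

(i) *$Z_n/\sqrt a\to z$, and $\tilde Z_n/\sqrt a$ is bounded and tends to $z$ if $\theta_2\to\theta_1$;*

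(ii) *if $\tau>0$, then $\{0\}\cup\{m_t(\theta_1)/a\}_t\to\{0\}\cup\{q_j\}_j$ and $\{0\}\cup\{m_t(\theta_2)/a\}_t\to\{0\}\cup\{\tilde q_j\}_j$;*

(iii) *if $\tau=0$, then $\rho\max_t|m_t(\theta)|\to0$ for $\theta=\theta_1,\theta_2$.*

*Proof.* Take distinct $t_2,\dots,t_k$ in $(0,n/2)$ and regard
$$\Xi=\big(\Sigma_0^{-1/2}(Z_n-\Lambda\xi_0),\ \xi_0,\ \xi_{n/2},\ \sqrt2\xi_{t_2},\dots,\sqrt2\xi_{t_k}\big)$$
as a real vector, omitting $\xi_{n/2}$ for odd $n$. Its covariance tends to the identity, uniformly in the indices. Lemma 5, Chernoff's bound and a finite net of the sphere give
$$\Pr(|\Xi|^2>2La,\ \mathcal A_n)\le\exp\{-(L-o(1))a\}.$$
If $\tau>0$, then $n^k=\exp(o(a))$, so the same bound holds for the union over all choices of indices. It remains true for $k=k_n\to\infty$ slowly enough.

Lemma 5 also shows that $|\tilde Z_n|\le C_L\sqrt a$ outside an event of probability $\exp(-La)$. If $\theta_2\to\theta_1$, then $\operatorname{Var}(\tilde Z_n-Z_n)\to0$, so $\tilde Z_n-Z_n=o(\sqrt a)$ outside a negligible event. Let $\Omega_n$ be $\mathcal T_n$ with all these exceptional events removed.

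For $\tau>0$, put $t_0=0$ and $t_1=n/2$, and list the indices in $(0,n/2)$ as $t_2,t_3,\dots$ by decreasing $|\xi_t|$. Along a diagonal subsequence, $Z_n/\sqrt a\to z$ and $(\lambda_{t_j},\xi_{t_j}/\sqrt a)\to(\omega_j,x_j)$ for all $j$. Fatou's lemma gives $J(z,x)\le L$. For $j\ge2$ we have $|\xi_{t_j}|^2/a\le L/(\min(j,k_n)-1)$, so (14) gives (ii).

For $\tau=0$, keep only the first two entries of $\Xi$ and put $x_j=0$ for $j\ge1$. Then (iii) follows from (13). ∎

For the converse, put $\tilde\Sigma_0=\lim\operatorname{Cov}(\tilde Z_n,Z_n-\Lambda\xi_0)$, $\tilde\Lambda=\lim\operatorname{Cov}(\tilde Z_n,\xi_0)$, and
$$\tilde z=\tilde\Sigma_0\Sigma_0^{-1}(z-\Lambda x_0)+\tilde\Lambda x_0. \tag{17}$$
If $\theta_2\to\theta_1$, then $\tilde z=z$.

**Lemma 7.** *Let $z\in\mathbb R^p$, and let $x$ be a configuration with $x_j=0$ for $j>k$. Choose $t_0=0$, $t_1=n/2$ (omitted for odd $n$), and distinct $t_2,\dots,t_k\in(0,n/2)$ with $\lambda_{t_j}=\omega_j+O(1/n)$. There are events of probability at least $\exp\{-(J(z,x)+o(1))a\}$ in which every sequence of outcomes is regular and satisfies, for $\theta=\theta_1,\theta_2$,*
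$$\frac{Z_n}{\sqrt a}\to z,\qquad \frac{\tilde Z_n}{\sqrt a}\to\tilde z,\qquad \rho\,m_{t_j}(\theta)=\rho a\,q(\omega_j,x_j;\theta)+o(1), \tag{18}$$
*while $\rho\,m_t(\theta)\to0$ uniformly over the other $t\le n/2$.*

*Proof.* Put $\nu=\Sigma_0^{-1}(z-\Lambda x_0)$ and
$$Y=\sqrt a\Big\{\nu'(Z_n-\Lambda\xi_0)+x_0'\xi_0+x_1'\xi_{n/2}+2\sum_{j\ge2}\operatorname{Re}x_j^*\xi_{t_j}\Big\}.$$
This has the form (16), and $\operatorname{Var}Y=2aJ(z,x)+o(a)$. Let $\hat Y_r$ be $Y_r1\{|Y_r|\le1/4\}$ minus its mean. Define $\Pr^\dagger$ by the density $\prod_r(1+\hat Y_r)$. The blocks remain independent, and each factor lies in $[1/2,3/2]$.

Every $L^m$ norm of $Y_r$ is $O(\rho l)$. Hence, for a function $U$ of block $r$ with polynomially bounded $L^2$ norm,
$$E^\dagger U=EU+\operatorname{Cov}(U,Y_r)+O(n^{-10}). \tag{19}$$
By Taylor's formula, the log-density has mean $aJ(z,x)+o(a)$ and variance $O(a)$ under $\Pr^\dagger$.

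By (19), $E^\dagger e(u)=O(\rho)$ and $E^\dagger\xi_t=E[\xi_tY]+o(1)$ uniformly. The latter is $\sqrt a\,x_j+o(1)$ for $t=t_j$, and $o(1)$ for the other $t\le n/2$. The Marcinkiewicz–Zygmund inequality, applied to the blocks, bounds every centred moment of $\xi_t$ uniformly. So, with probability tending to one, $|\xi_t|\le n^{1/16}$ for all those other $t$.

By Lyapunov's theorem, the vectors $\xi_{t_j}-\sqrt a\,x_j$ have a nondegenerate joint normal limit. For each $\varepsilon>0$, they therefore all have norm at most $\varepsilon$ with $\Pr^\dagger$-probability bounded away from zero.

Decompose a component $U$ of $Q(\theta)-EQ(\theta)$ as $\sum U_r+U^\circ$, as was done for $Y$. By (19),
$$\sum_rE^\dagger U_r=\operatorname{Cov}(U,Y)-\operatorname{Cov}(U^\circ,Y^\circ)+o(1)=\operatorname{Cov}(U,Y)+o(\sqrt{na}).$$
Also $E^\dagger U^\circ=O(n\rho^2)=o(\sqrt{na})$. Both parts have variance $O(n)$ under $\Pr^\dagger$. For $\sum U_r$ this follows from the bound on the block densities. For $U^\circ$ it follows because the block covariance matrices are at most $\frac32I$, the means are bounded, and the matrix of the form has bounded operator norm. Thus $Z_n/\sqrt a\to z$ and $\tilde Z_n/\sqrt a\to\tilde z$ in $\Pr^\dagger$-probability.

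For each $\varepsilon$, consider the event that all these approximations hold within $\varepsilon$ and the log-density is at most $(J+\varepsilon)a$. Its $\Pr^\dagger$-probability is bounded below, so its original probability is at least $c_\varepsilon\exp\{-(J+\varepsilon)a\}$. Let $\varepsilon\to0$ slowly, and intersect with $\mathcal T_n$ for $L=J+1$. The assertions about $m_t$ follow from (14), since $\rho\sqrt a=O(1)$ and $\rho n^{1/8}\to0$. ∎

It remains to evaluate the likelihood along regular sequences. For $\theta=\theta_1$ or $\theta_2$, let $\bar W=\lim W(\theta)$ and put
$$\Psi_n(\mu)=a^{-1}\sum_t\psi(\rho\mu'm_t(\theta)),\qquad \mathcal L_n(\zeta)=\sup_\mu\{\mu'\zeta-\Psi_n(\mu)\}.$$
By (10), $\ell(\theta)/a=\mathcal L_n(P_n(\theta)/\rho)$.

**Lemma 8.** *Along a regular sequence, the following hold.*

(i) *If $\mu_n\to\mu$, then $\liminf\Psi_n(\mu_n)\ge\frac12\mu'\bar W\mu$.*

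(ii) *If also $\liminf\min_t\rho\mu_n'm_t(\theta)>-1$, then $\Psi_n(\mu_n)\to\frac12\mu'\bar W\mu$.*

(iii) *If $\zeta_n\to\zeta$, the maximizers in $\mathcal L_n(\zeta_n)$ exist for large $n$ and are bounded. Along a subsequence on which they tend to $\mu$, $\limsup\mathcal L_n(\zeta_n)\le\mu'\zeta-\frac12\mu'\bar W\mu$.*

*Proof.* Insert into the sum a continuous cutoff that equals 1 for $|\xi_t|\le K$ and 0 for $|\xi_t|\ge2K$. Since $a=n\rho^2$ and $\psi(r)\sim r^2/2$, the resulting sum converges by regularity. Its limit tends to $\frac12\mu'\bar W\mu$ as $K\to\infty$, because for a standard complex normal vector $y$,
$$E(y^*B_\alpha y)(y^*B_\beta y)=\operatorname{tr}[B_\alpha B_\beta]+\operatorname{tr}B_\alpha\operatorname{tr}B_\beta.$$
As $\psi\ge0$, (i) follows.

For $r\ge-1+\varepsilon$ we have $\psi(r)\le C_\varepsilon\min(r^2,|r|)$. By (13) and (14), the part removed by the cutoff is at most
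$$C\sum_{x\text{ dyadic},\ x\ge cK^2}x^2\exp(-\gamma x)+Ca^{-1}y\rho\log n.$$
The second term tends to zero, and the first is small for large $K$. This proves (ii).

By (i), for each $K$ we eventually have $\Psi_n(\mu)\ge cK^2$ on $|\mu|=K$. Convexity and $\Psi_n(0)=0$ give $\Psi_n(\mu)\ge cK|\mu|$ for $|\mu|\ge K$. This bounds the maximizers, and (i) then gives (iii). ∎

### 7.3 The error exponents

**Proof of Theorem 2.** Consider a regular sequence with $P_n(\theta)/\rho\to\zeta$ and $\{0\}\cup\{\rho m_t(\theta)\}\to\{0\}\cup\{\tau q_j\}$. We claim that
$$\ell(\theta)/a\to H_\tau(\zeta;x). \tag{20}$$
Every limit of maximizers satisfies $\tau\mu'q_j\ge-1$, so Lemma 8(iii) gives the upper bound. Lemma 8(ii), applied to $(1-\varepsilon)\mu$ for feasible $\mu$, gives the lower bound.

Since $\rho=\delta$, (14) shows that (20) applies to the sequences of Lemmas 6 and 7, with $\zeta=z$ for $\theta_1$ and $\zeta=z+v$ for $\theta_2$.

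Let $0<L<\mathcal E_\tau$. If $\Omega_n$ contained a misclassified outcome for infinitely many $n$, we would obtain a feasible pair in (6) with $J\le L$, which is impossible. Hence $\limsup a^{-1}\log\Pr(2|1)\le-\mathcal E_\tau$.

Conversely, let $(z,x)$ be feasible in (6); one such pair is $z=-v/2$ with all $x_j=0$. The maximizers at $z$ and $z+v$ are bounded independently of the configuration, and $q_j\to0$. We may therefore delete a tail of $x$ and assume that $x$ is finite.

For small $h\in\mathbb R^p$, rescale each $x_j$ so that $q_j$ becomes $q_j/(1-\tau h'q_j)$, and call the result $x^h$. This translates the feasible set of multipliers by $h$, so
$$H_\tau(\zeta+Wh;x^h)=H_\tau(\zeta;x)+h'\zeta+\tfrac12h'Wh.$$
With $h=-\varepsilon v$, the pair $(z+Wh,x^h)$ satisfies the inequality in (6) strictly, and its cost tends to $J(z,x)$ as $\varepsilon\to0$. Lemma 7 and (20) give the matching lower bound.

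Finally, $H_0(z;x)=\frac12z'W^{-1}z$ and $\min_xJ(z,x)=\frac12z'\Sigma^{-1}z$. Minimizing the latter subject to $z'W^{-1}v\le-\frac12v'W^{-1}v$ gives the value in (8). On $\{J\le\mathcal E_0+1\}$, the vectors $z$ and $q_j$ are bounded. For small $\tau$, both $W^{-1}z$ and $W^{-1}(z+v)$ are then feasible multipliers, so $\mathcal E_\tau=\mathcal E_0$. ∎

For $\tau=\infty$, all lower bounds will come from one criterion.

**Lemma 9.** *Let $\tau=\infty$ and let $x$ be finite. Suppose that $z$, $\mu$ and nonnegative weights $w_{n,j}\to w_j$ satisfy:*

(a) $\sum_jw_{n,j}\,q(\omega_j,x_j;\theta_2)=-V(\theta_2)/\delta$;

(b) $\tilde z\in\operatorname{span}\{\tilde q_j:w_j>0\}$;

(c) *$\mu'q_j\ge0$ for all $j$, and $\mu'z-\frac12\mu'W\mu>\sum_jw_j$.*

*Then $\liminf a^{-1}\log\Pr(2|1)\ge-J(z,x)$.*

*Proof.* Work along a sequence from Lemma 7. By (c) and (18), $\min_t\rho\mu'm_t(\theta_1)\ge-o(1)$. Lemma 8(ii) gives $\liminf\ell(\theta_1)/a>\sum w_j$.

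By (b), write $\tilde z=\sum y_j\tilde q_j$ with $y_j=0$ whenever $w_j=0$. Since $\rho/\delta\to0$, the numbers $\hat w_j=w_{n,j}-\rho y_j/\delta$ are eventually nonnegative. In the supremum defining $\ell(\theta_2)/a$, every multiplier $\hat\mu$ with $\Psi_n(\hat\mu)<\infty$ satisfies $\sum\hat w_j\{1+\rho\hat\mu'm_{t_j}(\theta_2)\}\ge0$. Adding this quantity to the objective gives
$$\frac{\ell(\theta_2)}a\le\sum_j\hat w_j+\mathcal L_n\Big(\frac{P_n(\theta_2)}\rho+\rho\sum_j\hat w_jm_{t_j}(\theta_2)\Big).$$
By (a), (14), (18) and $\rho a=\delta/\rho$, the argument of $\mathcal L_n$ tends to zero. Lemma 8(iii) gives $\limsup\ell(\theta_2)/a\le\sum w_j$. So for large $n$ all outcomes in the events of Lemma 7 are misclassified. ∎

**Proof of Theorem 3.** We first show that, for each $\theta$,
$$\text{the vectors }q(\omega,y;\theta)\text{ generate }\mathbb R^p\text{ as a convex cone.} \tag{21}$$
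Differentiating $\int\log\det f$ gives $\int\operatorname{tr}[f\,\mu'A]\,d\omega=0$. For $\mu\ne0$, the function $\mu'A$ is not identically zero, so it has a negative eigenvalue somewhere. Since $G$ is invertible, the cone lies in no half-space, which proves (21).

*Upper bound.* Take a sequence from Lemma 6. As $\rho a\to\infty$, limits of the maximizers for $\theta_1$ satisfy $\mu'q_j\ge0$. Hence $\limsup\ell(\theta_1)/a\le H_\infty(z;x)$.

Now let $\mu'\tilde q_j\ge-1$ for all $j$. Apply Lemma 8(ii) for $\theta_2$ to $\mu_n=(1-\varepsilon)\mu/(\rho a)\to0$. Since $P_n(\theta_2)/\delta\to v$, we obtain $\liminf\ell(\theta_2)/a\ge\mu'v$. The set $\{0\}\cup\{\tilde q_j\}$ is compact, and so is its convex hull. By the bipolar theorem, the supremum of these values $\mu'v$ is $N(x)$.

Thus misclassified sequences have limits that are feasible in (7), and the upper bound follows as in Theorem 2. Since $H_\infty\le CJ$ and $N\ge1/\max|\tilde q_j|\ge c/J$, we have $\mathcal E_\infty>0$.

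*Lower bound in (i), $\theta_2$ fixed.* By (21) and Carathéodory's theorem, $-v=\sum_{j\in I}w_j\tilde q_j$ for a configuration supported on a finite set $I\subset\{2,3,\dots\}$, with $w_j>0$ and the $\tilde q_j$ linearly independent. The space
$$\mathcal M=\big\{\mu:\tilde\Sigma_0\mu\in\operatorname{span}\{\tilde q_j:j\in I\}\big\}$$
has dimension at least $|I|$. The linear map $\mu\mapsto(\mu'q_j)_{j\in I}$ on $\mathcal M$ therefore has a nonzero kernel or is onto. In either case,
$$\text{some nonzero }\mu\in\mathcal M\text{ satisfies }\mu'q_j\ge0\text{ for all }j\in I. \tag{22}$$
Lemma 9 applies with $z=K\Sigma_0\mu$ and $K$ large.

*Lower bound in (i), $\theta_2\to\theta_1$.* By (21), choose a finite configuration with $x_0=x_1=0$ such that the convex hull of the $q_j$ contains a ball about the origin. For large $n$, the convex hull of the $q(\omega_j,x_j;\theta_2)$ contains a fixed smaller ball.

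Let $w_n$ minimize $\sum_jw_{n,j}$ subject to (a) and nonnegativity. Linear programming duality gives $\mu_n$ with $\mu_n'q(\omega_j,x_j;\theta_2)\le1$ for all $j$, with equality when $w_{n,j}>0$. Both $w_n$ and $\mu_n$ are bounded.

Every subsequence has a further subsequence on which the support of $w_n$ is fixed, $w_n\to w$ and $\mu_n\to\mu$. Delete the points outside that support. The remaining points have $\mu'q_j=1$, so $-\mu'v=\sum w_j>0$. Lemma 9 applies along this subsequence with $z=\tilde z=-Kv$ and $K$ large. Hence $a^{-1}\log\Pr(2|1)$ cannot tend to $-\infty$ along any subsequence.

*Proof of (ii).* Let $(z,x)$ and $\mu$ be as in (R). Then $\mu\ne0$, since $N(x)>0$. Replace $z$ by $z+\varepsilon\mu$. We can now choose finitely many weights with $\sum w_j\tilde q_j=-v$ such that (c) holds. Delete a tail of $x$ that carries no weight.

By the interior point condition, $-v$ is a combination with positive coefficients $\beta_k$ of finitely many vectors $q(\omega^{(k)},y^{(k)};\tilde\theta)$ that span $\mathbb R^p$, where $\mu'q(\omega^{(k)},y^{(k)};\theta_1)\ge0$. Add the points $(\omega^{(k)},\sqrt\eta\,y^{(k)})$ with weights $\eta\beta_k$, and multiply the old weights by $1-\eta^2$.

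The weighted sum is still $-v$, and (c) persists for small $\eta$. The vectors with positive weight now span $\mathbb R^p$. So (b) holds, and (a) is achieved by a vanishing perturbation of the weights. Apply Lemma 9 and let $\eta\to0$, then $\varepsilon\to0$.

If $p=1$, feasibility places $-v$ in the cone in (R). A nonzero point of a cone in $\mathbb R$ is interior to it, so (R) holds. ∎

**Proof of Theorem 4.** For $s=1$ we have $\Gamma_\alpha(0)=[V(\theta_1)]_\alpha=0$. Thus $\Lambda=0$, and Parseval's identity gives $\Sigma_0=\Sigma=W$. Since $q(\omega,y;\theta)=|y|^2B(\omega;\theta)$, (i) follows.

For (ii), let $\mathcal N$ be the infimum of $\sum\sqrt{\kappa(\omega_j)\beta_j}$ over finite representations $\sum\beta_jB(\omega_j;\theta_2)=-v$ with $\beta_j\ge0$. For given frequencies, this concave function of $\beta$ is minimized at a vertex of the feasible polyhedron. So we may take the $B(\omega_j;\theta_2)$ linearly independent, and the right side of (9) is $-2\sqrt\delta\,\mathcal N$.

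For $(z,x)$ feasible in (7), $\frac12z'W^{-1}z\ge H_\infty(z;x)\ge N(x)$. The inequality $w+\kappa|y|^2\ge2\sqrt{\kappa w|y|^2}$ then gives
$$J(z,x)\ge N(x)+\sum_j\kappa(\omega_j)|x_j|^2\ge2\mathcal N.$$
With Theorem 3(i), this proves the upper bound.

Conversely, take a linearly independent representation with all $\beta_j>0$. Form a configuration with $|x_j|^2=\sqrt{\beta_j/\kappa(\omega_j)}$, using the indices $0$ and $1$ for the frequencies where $\kappa=1/2$. Put $w_j=\sqrt{\kappa(\omega_j)\beta_j}$, so that (a) holds.

The argument for (22) applies to this configuration. Scale the resulting $\mu$ so that $\frac12\mu'W\mu=\sum w_j+\varepsilon$, and put $z=W\mu$. Then (c) holds. Since $\tilde\Lambda=E[e^3]\,V(\theta_2)$ is a multiple of $v$, (17) gives (b). The cost is $2\sum w_j+\varepsilon$, and Lemma 9 completes the proof. ∎

**Proof of Theorem 5.** Rescaling $m_t$ does not change $R$, so take $m_t(\theta)=(\theta-\cos\lambda_t)|\xi_t|^2$. In this proof, put
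$$a=c_*^{4/(4+\alpha)}(n^2\theta_2)^{\alpha/(4+\alpha)},\qquad \rho=\sqrt{a/n},\qquad y=n\theta_2/a,\qquad x^2=12\sqrt{ny}.$$
Then $cn^{1/3}\le a\le C\sqrt n$, $a\theta_2\to\infty$, $c_*x^\alpha=12^{\alpha/2}a$, and $a+\sqrt n\ll x^2\ll n\theta_2$.

Define $\Pr^\dagger$ by conditioning $e(1)$ and $e(2)$ to lie in $[x,2x]$, and by tilting each other $e(u)$ as in Lemma 7, with blocks of length one and $Y_u=\rho e(u)$. Under $\Pr^\dagger$, the log-density is at most
$$\{2\cdot12^{2/3}+\tfrac12+o_p(1)\}a,\qquad\text{and}\qquad 2\cdot12^{2/3}+\tfrac12<11.$$
It suffices to show that misclassification has $\Pr^\dagger$-probability bounded away from zero.

Since $x=o(\sqrt n)$, the argument of Lemma 7 gives $|\xi_0|^2=a(1+o_p(1))$, and $\max_{t\ne0}|\xi_t|^2\le n^{1/8}$ with probability tending to one. Also $n^{-1}\sum_{t\ne0}E^\dagger|\xi_t|^4\to2$. Hence $\sum_{t\ne0}|\xi_t|^4\le8n$ with probability at least $3/4-o(1)$. With cyclic indices,
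$$\sum_t\cos\lambda_t\,|\xi_t|^2=\sum_ue(u)e(u+1)=e(1)e(2)+o_p(x^2),$$
and $x^2\le e(1)e(2)\le4x^2$.

Take $\mu=-\sqrt{y/n}=O(n^{-1/6})$. Then $\mu m_0(0)\ge0$ and $\max_{t\ne0}|\mu m_t(0)|=o_p(1)$. On the events above,
$$\ell(0)\ge\sum_{t\ne0}\{\mu m_t(0)-\mu^2m_t(0)^2\}\ge(12-8-o_p(1))\,y.$$
On the other hand, $P_n(\theta_2)=\theta_2(1+o_p(1))$. Every multiplier with a finite objective in (10) is less than $1/\{(1-\theta_2)|\xi_0|^2\}$. Therefore $\ell(\theta_2)\le(2+o_p(1))y$, which is smaller than $\ell(0)$. ∎

**Proof of the assertion in Remark 1.** Lemma 4 does not use Assumption 4(i) and may be applied with $a=\sqrt n$. Fix $\theta$ and $K$. By (21), (14) and the weak convergence of the empirical measure, the convex hull of the $m_t(\theta)$ contains the ball of radius $K$ with probability tending to one. Every multiplier with a finite objective in (10) then has norm at most $1/K$, so $\ell(\theta)/n\le|P_n(\theta)|/K$. Since $P_n(\theta)=O_p(1)$ and $K$ is arbitrary, $\ell(\theta)/n\to0$ in probability. ∎
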